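# The Default Arm Separates Polynomial from Exponential Regret in Online Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online restless bandits in which pulling an arm may change its transition matrix. For birth-death arms that are unaffected by pulls, Wang, Huang and Lui obtained a polynomial regret bound, and argued that the sparsity behind it gives polynomial bounds for general ergodic arms. Their model includes, for convenience, a default arm that does nothing. We show that this arm decides whether such an extension is possible.

Suppose that all chains mix rapidly and have stationary probabilities at least $d$. For $N$ arms and a large horizon $T$, the minimax regret scales as $\sqrt{T/d}$ with the default arm and as $\sqrt{T/d^N}$ without it. Both rates are tight up to logarithms and factors independent of $d$ and $T$. The birth-death assumptions do not remove the exponential dependence: without the default arm, they allow instances on which every learner has linear regret for $N^{\Omega(N)}$ steps.

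## 1 Introduction

In a restless bandit game [1], a player faces $N$ arms, each carrying a Markov chain on $M$ states. In every time slot the player pulls one arm, sees its state and collects a reward, and then all arms move. In the online problem, the transitions and rewards must be learned during play.

A pull often affects the pulled arm. For example, a server that is handed a job evolves differently from one that is left alone. It then matters whether the operator may decline to act, say by dropping the job.

Wang, Huang and Lui [2] considered birth-death arms whose transitions do not depend on pulls. Their Restless-UCB policy has regret
$$\tilde O\Big(\Big(\frac N{d_{\min}}+\frac{M^3}{(1-\lambda_{\max})^2}\Big)T^{2/3}\Big),$$
where $d_{\min}$ is the least stationary probability and $1-\lambda_{\max}$ is a spectral gap. Their key estimate says that the at most $M$ successors of a belief state differ in bias by $O(M/(1-\lambda_{\max}))$.

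Appendix B of [2] argues that this estimate needs only ergodicity, and so makes the bounds of [3] and [4] polynomial. However, the model of [4] has separate active and passive matrices and no default arm. In this paper, we determine how far the polynomial guarantee extends in that direction. Our contributions are as follows.

- **Without the default arm, the extension fails for every algorithm.** We construct arms with $M=O(N^2)$ states and mixing time at most $M$ that force regret $\Omega(N^{-3/2}(3M^2d)^{-N/2}\sqrt T)$. We prove an upper bound with the same power of $d$.
- **With the default arm, a polynomial bound holds.** Regret $\tilde O(NM\tau\sqrt{T/d})$ is achievable, where $\tau$ is the mixing time, with no assumption on the active matrices. The factor $d^{-1/2}$ is necessary.
- **The structural assumptions of [2] cannot replace the default arm.** Even if every active and passive matrix satisfies them, no bound of the form $\mathrm{poly}\cdot T^{1-c}$ with fixed $c>0$ holds.

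These results do not contradict Theorem 1 of [2], where pulls have no effect on transitions.

### 1.1 Related Works

Ortner et al. [3] proved an $\Omega(\sqrt{NMT})$ lower bound for arms unaffected by pulls, and a $\sqrt T$ upper bound with a coefficient exponential in $N$. For arms affected by pulls, Jung et al. [4] bound the Bayesian regret in terms of a bias span that they assume to be finite. Akbarzadeh and Mahajan [5] obtain scalable Bayesian regret for fully observed arms, assuming an ergodicity coefficient for the joint chain. Hira et al. [6] compare with policies that never switch arms. We compare with the optimal policy and make assumptions only on individual matrices.

The closest negative results we know are in Khun's thesis [7], which we cite from memory. It gives fully observed examples in which well-behaved arms form a joint process with a very large diameter or span. We know of no earlier matching regret bounds for our class, no separation caused by the default arm, and no exponential lower bound under the assumptions of [2].

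Several of our tools are borrowed. Imitating a virtual game is the method of [2] and of Hong et al. [8]. Waiting for all arms to match a target at once comes from the diameter bound in [3]. Our testing step follows Jaksch et al. [9], and our upper bound combines their optimism with a total variance argument [10]. Our birth-death arm is a ratchet in the spirit of Parrondo's games [11].

## 2 Model Setting

There are $N\ge3$ arms with known initial states. Arm $i$ has an active matrix $P_i$, a passive matrix $Q_i$ and mean rewards $r(i,s)$. At time $t$ the player pulls $a(t)$, observes its state $s$, and receives $x(t)\in[0,1]$ with mean $r(a(t),s)$. The pulled arm then moves by its active matrix and the others by their passive matrices, independently.

If the game has a **default arm**, the player may instead choose action $0$. It pays nothing and leaves all arms passive. The model of [2] is the case $P_i=Q_i$.

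Let $\mu^*$ be the optimal average reward with known parameters, and let
$$Reg(T)=T\mu^*-\sum_{t\le T}\mathbb E[x(t)].$$
Our lower bounds also hold if $T\mu^*$ is replaced by $V_T^*$, the optimal $T$-step reward from the same initial states.

Let $\mathcal C(N,M,\tau,d)$ be the class of instances whose $2N$ matrices are ergodic, with mixing times at most $\tau$ and stationary probabilities at least $d$. After $k\tau$ steps, such a chain is within $2^{-k}$ of stationarity in total variation [12].

A *belief state* $z$ is the tuple of conditional laws of the current states. We use the countable set of tuples whose $i$-th entry has the form $e_sQ_i^k$ or $e_sP_iQ_i^k$, where $e_s$ is the point mass at $s$.

Only Theorem 3 uses the four assumptions of [2]. We impose them on every matrix $P\in\{P_i,Q_i\}$.

**Assumption 1.** The reward $r(i,s)$ is nonincreasing in $s$.

**Assumption 2.** $P(s,s')=0$ if $|s-s'|>1$.

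**Assumption 3.** $P(s,s+1)+P(s+1,s)\le1$.

**Assumption 4.** $P(s,s')\ge c_1$ if $|s-s'|\le1$.

Following [2], $1-\lambda_{\max}$ is the least absolute spectral gap among birth-death matrices that are entrywise within $2c_1/3$ of one of these matrices.

## 3 Hard Instances

Both constructions use a schedule that keeps all arms in good condition and occupies every time slot. Once an arm fails, it needs a long rest. If idling is forbidden, its slots go to other arms, which fail in turn.

### 3.1 The Clock Instance

Set $n=2N+1$, $L=2nN$ and $M=n+2L$, and let $d\le M^{-4}$. Each arm has *clock* states $C_0,\dots,C_{n-1}$, indexed by *phase*, and counter states $U_1,\dots,U_L$ and $W_1,\dots,W_L$. All arms start at $C_0$.

| Arm | Due phases | Optional phase |
|---|---|---|
| $1$ | $1,\ N+2$ | $0$ |
| $2$ | $2,\dots,N+1$ | $0$ |
| $i\ge3$ | $N+i$ | none |

A pull at a due or optional phase pays 1, and every other pull pays 0. The transitions are as follows.

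1. An arm on its clock goes to $W_1$ if it is due and not pulled. It goes to $U_1$ if it receives an unrewarded pull. Otherwise its phase advances modulo $n$.
2. As an exception, arm 1 at $C_0$ suffers a *fault* and goes to $W_1$ with probability $\delta_1$ if pulled, and $\delta_2$ if not pulled.
3. A pull sends $U_k$ to $U_{k+1}$ for $k<L$, and every $W_k$ to $U_1$. A passive step sends $W_k$ to $W_{k+1}$ for $k<L$, and every $U_k$ to $W_1$.
4. An arm that is pulled at $U_L$, or passive at $W_L$, *jumps* to each other state with probability $2d$. Otherwise it stays.

A transition to $U_1$ or $W_1$ that is not a jump is called a *reset*.

Under a constant action, an arm is at $U_L$ or $W_L$, respectively, after $M$ steps unless it has jumped. A jump in $M$ steps has probability at most $2M^2d\le1/4$. Hence the mixing time is at most $M$, the last counter state has stationary probability at least $3/4$, and every state has stationary probability at least $d$. The instance therefore lies in $\mathcal C(N,M,M,d)$.

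### 3.2 The Ratchet Instance

Let $\zeta\le N^{-C}$ for a large absolute constant $C$. Set $w=\lceil300N^2\ln(1/\zeta)\rceil$ and $M=3w+2N-1$. Taking $C$ large ensures that $\zeta\le M^{-18}$ and that $w/N^2$ exceeds any required constant.

The states of each arm, from left to right, are
$$G_1,F_1,E_1,\ \dots,\ G_w,F_w,E_w,\ O_1,\dots,O_{2N-1}.$$
The first $3w$ states are *inside* and the rest are *outside*. All arms start at $E_1$. Define
$$\eta=w^{-1},\quad \beta=w^{-2},\quad p=(N-\tfrac32)w^{-3},\quad q=\beta-p,\quad \xi=w^{-5},$$
$$\sigma=w^{-7},\qquad \sigma'=\frac{\sigma\xi q}{p(1-q-\xi)},\qquad \zeta'=\frac{\zeta^2}{1-2\zeta}.$$
The table lists the probabilities of moving (left, right). With the remaining probability the arm stays.

| State | Passive | Active |
|---|---|---|
| $G_k$ | $(\frac{1-\xi}2,\frac{1-\xi}2)$ | $(\sigma,\sigma')$ |
| $F_k$ | $(\xi,\eta)$ | $(q,1-q-\xi)$ |
| $E_k$ | $(\eta,\xi)$ | $(\xi,p)$ |
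| $O_k$, $k$ odd | $(\zeta,\zeta')$ | $(\zeta,1-2\zeta)$ |
| $O_k$, $k$ even | $(\zeta,1-2\zeta)$ | $(\zeta,\zeta')$ |

At $G_1$ there is no left move, and the passive right probability is $1-\xi$. At $O_{2N-1}$ there is no right move.

Intuitively, a resting arm charges from $E$ (empty) to $F$ (full), and a pull turns the charge into leftward drift. Each pull costs a drift of $p=(N-\frac32)\beta\eta$, while each resting arm supplies about $\beta\eta$. A rotation over $N$ arms therefore drifts left, and a rotation over $N-1$ arms drifts right.

The *noiseless dynamics* are obtained by replacing $\zeta$ and $\zeta'$ by $0$ in the table. In the true dynamics, each outside arm independently *slips*, that is, deviates from its noiseless move, with probability at most $2\zeta$ per step.

## 4 Theoretical Analysis

This section states the results and the main lemmas. Full proofs are in the appendix.

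### 4.1 Ergodic Arms

Put $\kappa=1$ if there is a default arm, and $\kappa=N$ otherwise.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $M=(2N+1)(4N+1)$, $d\le M^{-4}$ and $T\ge d^{-CN}$. For every learning policy, some instance in $\mathcal C(N,M,M,d)$ has*
$$Reg(T)\ge cN^{-3/2}\sqrt{\frac{T}{(3M^2d)^\kappa}}.$$

**Theorem 2.** *Given $N,M,\tau,d$ and $T$, there is a policy whose regret on $\mathcal C(N,M,\tau,d)$ is*
$$\tilde O\big(NM\tau\sqrt{T/d}\big)\ \text{ with the default arm},\qquad \tilde O\big(M\tau\sqrt{N(2/d)^NT}\big)\ \text{ without it}.$$
*The first bound also holds for arbitrary active matrices.*

Thus the exact power of $1/d$ is $\kappa/2$. At $d=M^{-4}$, all parameters are polynomial in $N$. The coefficient of $\sqrt T$ is then $N^{O(1)}$ with the default arm and $N^{\Theta(N)}$ without it, up to logarithms. The policy of Theorem 2 is not claimed to be computationally efficient.

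Two lemmas explain the separation.

**Lemma 1.** *Let $\ell=\tau\lceil\log_2(2/d)\rceil$. Set $H=2N(\ell+1)/d$ with the default arm, and $H=(\ell+1)(2/d)^N$ without it. Every instance in $\mathcal C(N,M,\tau,d)$ has a bias function $h$ with values in $[0,H]$ such that*
$$\mu^*+h(z)=\max_a\{r(z,a)+\mathbb E[h(z')\mid z,a]\},\tag{1}$$
*where $r(z,a)$ is the expected reward and $z'$ is the next belief. In particular, $|V_T^*-T\mu^*|\le H$. With the default arm, the active matrices may be arbitrary.*

**Remark 1.** The default arm lets the player repair arms one at a time without disturbing those already repaired. Without it, our repair needs all $N$ arms to be lucky together.

In the clock instance, call step $t$ an *entry* if all arms are on their clocks at time $t+1$ but not at time $t$. Let $D=(3M^2d)^{-\kappa}$.

**Lemma 2.** *Under any policy, each step $t\ge L$ is an entry with probability at most $1/D$.*

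**Remark 2.** So no policy repairs the system much faster. The proof of Theorem 1 exhibits two successors of a single belief state whose biases differ by at least $D/(144n)-1$. Sparsity and ergodicity alone therefore do not imply the key estimate of [2].

### 4.2 Birth-Death Arms

**Theorem 3.** *Take $\zeta$ and $M=O(N^2\log(1/\zeta))$ as in Section 3.2. There are two instances satisfying Assumptions 1–4 with $c_1,\ d_{\min},\ 1-\lambda_{\max}\ge\zeta^6$ that differ only in the rewards of one arm and have the following property. Without the default arm, for every learning policy and every horizon*
$$M^{15}\le T\le(M^9\zeta)^{-(N-1)},$$
*one of the two instances has $Reg(T)\ge T/M^{28}$.*

For $\zeta=N^{-C}$, the range extends to $T=N^{\Omega(N)}$. This excludes every bound $\mathrm{poly}(N,M,1/c_1,1/d_{\min},1/(1-\lambda_{\max}))\,T^{1-c}$ with fixed $c>0$. Adding a default arm restores a polynomial bound, by Theorem 2.

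The main step shows that no adaptive schedule can do without even one arm.

**Lemma 3.** *Consider the noiseless ratchet with at least two arms inside, and fix any arm $j$. Call a pull* safe *if it selects an inside arm other than $j$, or an arm in an even outside state. Stop once an inside arm has moved outside or the player is about to make an unsafe pull. The expected number of steps played is at most $w^8$, even if the player sees all states.*

## 5 Conclusion

When pulls affect transitions, a polynomial regret guarantee of the kind sought in [2] is available with a default arm. Without one it is impossible, even for monotone birth-death chains. For general ergodic arms, the dependence on the least stationary probability is settled in both cases. For birth-death arms, our lower bound covers exponentially long horizons, and the coefficient of $\sqrt T$ as $T\to\infty$ remains open.

## References

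[1] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[2] S. Wang, L. Huang, J. C. S. Lui. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. *NeurIPS*, 2020.

[3] R. Ortner, D. Ryabko, P. Auer, R. Munos. Regret bounds for restless Markov bandits. *ALT*, 2012.

[4] Y. H. Jung, M. Abeille, A. Tewari. Thompson sampling in non-episodic restless bandits. arXiv:1910.05654.

[5] N. Akbarzadeh, A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463.

[6] T. Hira, V. Boone, U. Ayesta, I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448.

[7] K. Khun. PhD thesis, Université Grenoble Alpes, 2023.

[8] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.

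[9] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[10] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[11] G. P. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 1999.

[12] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[13] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

# Appendix

## A Proof of Theorem 1

We prove the two key lemmas, then collect further facts, and finally prove the theorem.

### A.1 Proof of Lemma 1

Let $V_\gamma$ be the optimal $\gamma$-discounted value. We show that $V_\gamma(\tilde z)\ge V_\gamma(z)-H$ for all beliefs $z,\tilde z$. A player who starts at $\tilde z$ simulates a virtual game that starts at $z$ and is played optimally.

After at least $\ell$ consecutive steps under one matrix, the law $u$ of a real arm has all entries at least $d/2$. Suppose that the virtual player pulls this arm, and that its virtual law is $v$. In a *trial*, the real player pulls it too, and draws the virtual observation from a maximal coupling of $u$ and $v$ given the real observation.

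The virtual observation has law $v$, and it agrees with the real one with probability $\sum_s\min(u_s,v_s)\ge d/2$. If they agree, the arm becomes *linked*. From then on, pulls and observations of this arm are copied between the games, so its two laws and its mean rewards coincide.

*With the default arm.* Suppose that the virtual player pulls an unlinked arm. If the real arm has rested for $\ell$ steps, hold a trial. Otherwise play $0$ and sample the virtual observation from $v$. Virtual plays of $0$ are copied.

Each attempt to link an arm involves at most $\ell+1$ virtual pulls of that arm. The expected number of attempts per arm is at most $2/d$. The expected loss is therefore at most $2N(\ell+1)/d$.

*Without the default arm.* Proceed in rounds, each starting with all arms unlinked. Simulate the next $\ell$ virtual steps in advance, and let $j$ be the virtual action that follows them. Pull the real arm $j$ during these $\ell$ steps and discard the observations. Then copy the virtual actions, treating the first pull of each arm as a trial. A failed trial ends the round.

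Arm $j$ is tried immediately after $\ell$ active steps, and every other arm after at least $\ell$ passive steps. Given the retained information, each trial succeeds with probability at least $d/2$. A round therefore lasts forever with probability at least $(d/2)^N$. Each round loses at most $\ell+1$, so the expected loss is at most $H$.

In both cases $h_\gamma=V_\gamma-\inf V_\gamma$ takes values in $[0,H]$. Choose $\gamma\to1$ along a subsequence on which $(1-\gamma)\inf V_\gamma$ converges and $h_\gamma$ converges pointwise. Each belief has finitely many successors, so the discounted Bellman equation converges to (1) with some constant in place of $\mu^*$. Summing the equation along trajectories identifies this constant as $\mu^*$ and gives $|V_T^*-T\mu^*|\le H$. ∎

### A.2 Proof of Lemma 2

Call a configuration *aligned* if all arms are on their clocks, arms 1 and 2 have the same phase, and arms $3,\dots,N$ come due, in some order, at the phases $N+3,\dots,2N$ of arm 1.

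**Lemma 4.** *Suppose that $2n$ consecutive steps contain no jump and that the last $n$ of them are all rewarded. Then the configuration is aligned during the first $n$ steps.*

*Proof.* Only a jump returns an arm to its clock. So an arm pulled in the second half is on its clock from the start of the window until that pull.

In the second half, arm 1 can be rewarded at most 3 times, arm 2 at most $N+1$ times, and every other arm at most once. These numbers sum to $n+1$, so both arms 1 and 2 are pulled there. Their due times in the first half were thus all served, and so are disjoint modulo $n$.

The due phases of arm 1 leave gaps of lengths $N$ and $N-1$. The $N$ consecutive due phases of arm 2 must fill the longer gap, so the two phases agree. Neither arm can be rewarded at phases $N+3,\dots,2N$. These $N-2$ slots therefore use each remaining arm at its due time. ∎

Each arm jumps with conditional probability at most $2Md$ per step, and an entry requires a jump. With the default arm, this gives the bound $2NMd\le1/D$.

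Now suppose that there is no default arm and that $t$ is an entry. The $L$ steps ending at $t$ contain no reset, because a reset arm could not return to its clock by time $t+1$. Arms leave their clocks only by resets, so some arm is off its clock throughout this window.

Split the window into $N$ parts of length $2n$. We claim that it contains at least $N$ jumps. This is clear if every part contains one, so suppose that some part contains none.

By Lemma 4, this part contains an unrewarded pull. That pull is not a reset, so the pulled arm is in a $U$ state. With no jumps or resets, this arm is in $U$ states and is pulled throughout the part. No other arm is then on its clock, since it would miss a due phase. All $N$ arms must therefore jump later in the window, which proves the claim.

The probability of $N$ jumps in the window is at most
$$\binom{NL}{N}(2Md)^N\le(2eLMd)^N\le(3M^2d)^N.\qquad∎$$

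### A.3 Other Lemmas and Facts

Assume $\delta_1,\delta_2\in(0,1)$. Call $t<T$ a *decision of type $o\in\{1,2\}$* if $a(t)=o$, $a(t+1)=1$, and the belief at time $t$ is a point mass on an aligned configuration with arm 1 at $C_0$. This is a property of the observed history and does not depend on the values of $\delta_1,\delta_2$.

Let $X_o$ count the decisions of type $o$, and let $X=X_1+X_2$. Decisions are at least $n$ steps apart, so $X\le2T/n$ for $T\ge n$. Write $\mathrm{Loss}=T-\sum_t\mathbb E[x(t)]$.

**Lemma 5.** *If $T\ge24n$, then $\mathbb EX\ge T/(4n)-\mathrm{Loss}$.*

*Proof.* Consider a block of $3n$ rewarded steps without jumps. By Lemma 4, the configuration is aligned during its first $2n$ steps. At some time $t$ in the middle third, arm 1 is at $C_0$.

Every arm was observed in the preceding $n$ steps, and arm 1 was observed after its last chance of a fault. So the belief at $t$ is a point mass. The rewards at $t$ and $t+1$ force $a(t)\in\{1,2\}$ and $a(t+1)=1$. Hence the block contains a decision.

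The expected number of jumps is at most $2NMdT\le T/(24n)$. Therefore $\mathbb EX\ge\lfloor T/(3n)\rfloor-T/(24n)-\mathrm{Loss}$, which gives the claim. ∎

Let $\Delta(z,a)\ge0$ be the slack of action $a$ in (1). Summing over time gives
$$Reg(T)\ge\mathbb E\sum_t\Delta(z_t,a(t))-H.\tag{2}$$

Consider a decision at belief $z$. Its two steps lead to a belief $z^+$ if there is no fault, and to a belief $z^-$ otherwise. Neither belief depends on the type $o$. Put $\Lambda=1+h(z^+)-h(z^-)$. The sum of the two slacks is
$$\Delta_o=h(z)-h(z^+)-2(1-\mu^*)+\delta_o\Lambda.\tag{3}$$
From $z^+$, the schedule returns to $z$ in $n-2$ rewarded steps. So (1) gives $h(z^+)\ge h(z)+(n-2)(1-\mu^*)$. Since $\Delta_o\ge0$, we obtain
$$\delta_o\Lambda\ge n(1-\mu^*)\qquad(o=1,2).\tag{4}$$

Finally, consider two instances whose fault probabilities differ by at most $\rho$. Under any policy, they can be coupled to agree for $T'$ steps with probability at least $1-T'\rho$. By Lemma 1, their optimal average rewards differ by at most
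$$2H/T'+T'\rho\qquad\text{for every }T'.\tag{5}$$
In particular, $\mu^*$ is continuous in $(\delta_1,\delta_2)$, including at zero.

### A.4 Main Proof of Theorem 1

*Choosing the fault rate.* First let $\delta_1=\delta_2=\delta$. The action $a(t+1)$ is chosen before a fault at step $t$ can be seen, so each decision has a fault with probability $\delta$. An entry must occur between any two such faults. Lemma 2 gives
$$\delta\,\mathbb EX\le1+L+T/D.$$
Apply this and Lemma 5 to an optimal policy, and let $T\to\infty$. At $\delta=12n/D\le1/4$ we get $1-\mu^*\ge1/(6n)$. At $\delta=0$ we have $\mu^*=1$. By continuity, we can fix $\delta\in(0,12n/D)$ with
$$n(1-\mu^*)=1/12.$$
By (4), $H+1\ge\Lambda\ge1/(12\delta)\ge D/(144n)$. This also proves Remark 2.

*The two instances.* Put $\epsilon=1/(64\sqrt{\delta T})$. In instance $\mathcal R_o$, set $\delta_o=\delta(1+\epsilon)$ and $\delta_{3-o}=\delta(1-\epsilon)$. We have $H\le d^{-3N}$, $1/\delta\le12(H+1)$ and $T\ge d^{-CN}$. For large $C$ this gives $\epsilon\le1/10$, and (5) with $T'=\lceil T^{1/4}\rceil$ gives
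$$1/14\le n(1-\mu^*)\le1/10$$
in both instances. By (3) and (4), a decision of type $o$ in $\mathcal R_o$ has slack
$$\Delta_o\ge\Delta_o-\Delta_{3-o}=2\epsilon\delta\Lambda\ge\epsilon/7.$$

*Testing.* Each step contributes at most $8\epsilon^2\delta$ to the KL divergence between the two trajectory laws. By Pinsker's inequality, their total variation distance is at most $1/32$.

If the regret in $\mathcal R_2$ exceeds $T/(40n)$, we are done. Otherwise $\mathrm{Loss}\le T/(8n)$ in $\mathcal R_2$, and Lemma 5 gives $\mathbb E_2X\ge T/(8n)$. Hence
$$\mathbb E_1X_1+\mathbb E_2X_2\ge\mathbb E_2X-\frac1{32}\cdot\frac{2T}n\ge\frac T{16n}.$$
By (2), the two regrets sum to at least
$$\frac{\epsilon T}{112n}-2H=\Omega\big(n^{-3/2}\sqrt{DT}\big).$$
Using $V_T^*$ as the benchmark subtracts at most a further $2H$, which is negligible. ∎

## B Proof of Theorem 2

Replace each reward $x$ by a Bernoulli$(x)$ bit. The *outcome* of a pull is the pair (state, bit), which takes $2M$ values.

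Let $k_0=1+\tau\lceil3\log_2T\rceil$. A pull of arm $i$, last seen $k$ steps ago in state $s$, has *type* $c=(i,s,\min(k,k_0))$. There are $J=NMk_0$ types. Let $p_c$ be the outcome law at the lag recorded in $c$. Passive mixing puts the actual outcome law within $2T^{-3}$ of $p_c$ in total variation.

Write $\mathrm{He}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ and $\iota=2M\ln(T+1)+\ln(JT^2)$.

**Algorithm 1.** Pull every arm once. Then repeat the following episode.

1. Record the count $n_c$ and the empirical outcome law $\hat p_c$ of each type.
2. Among instances in the class with $n_c\mathrm{He}^2(\hat p_c,p_c')\le\iota$ for all $c$, choose one whose optimal average reward $\mu'$ is within $1/T$ of the supremum. If there is none, choose any instance in the class.
3. Take its bias $h'$ from Lemma 1. Compute beliefs in this instance and play a maximizer in (1), until the count of some type $c$ reaches $\max(1,2n_c)$.

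*Estimation.* Couple the outcomes of each type with an i.i.d. sequence from $p_c$. The coupling fails with probability at most $2T^{-2}$. For $m$ i.i.d. samples, the method of types [13, Theorem 11.2.1] gives
$$\Pr[m\,\mathrm{KL}(\hat p\|p)>\iota]\le(m+1)^{2M}e^{-\iota}.$$
Since $\mathrm{He}^2\le\mathrm{KL}$, the true instance is feasible in all episodes with probability $1-O(1/T)$.

Let $p_t$ and $p_t'$ be the true and the optimistic outcome laws at time $t$. Let $e_t=\mathrm{He}^2(p_t,p_t')\le2$, with $e_t=0$ for the default action. When the true instance is feasible, the triangle inequality gives $e_t=O(\iota/m)$ at the $m$-th pull of a type. Also, there are $O(J\log T)$ episodes. Hence a single number
$$\Gamma=O(J\iota\log T)=\tilde O(NM^2\tau)$$
bounds both $\mathbb E\sum_te_t$ and the number of episodes.

*Regret.* Let $\bar H=H+1$. As a function of the outcome, define $f_t=\text{bit}+h'(z_{t+1})\in[0,\bar H]$. By (1), $p_t'f_t=\mu'+h'(z_t)$. Put $b_t=|p_t'f_t-p_tf_t|$ and $S=\mathbb E\sum_tb_t$. Optimism and telescoping within episodes give
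$$Reg(T)\le S+\bar H\Gamma+N+O(1).$$

Write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$, multiply by $f-pf$, and apply Cauchy–Schwarz. This gives
$$b_t\le2\sqrt{e_t\mathrm{Var}_{p_t}(f_t)}+\bar He_t.$$
Moreover, $f_t^2\le h'(z_{t+1})^2+2\bar H$ and $(p_tf_t)^2\ge h'(z_t)^2-2\bar Hb_t$. Therefore
$$\mathbb E\sum_t\mathrm{Var}_{p_t}(f_t)\le2\bar HT+2\bar HS+\bar H^2\Gamma.$$
Combining the last two displays,
$$S\le2\sqrt{\Gamma(2\bar HT+2\bar HS+\bar H^2\Gamma)}+\bar H\Gamma.$$
So $S=O(\sqrt{\bar H\Gamma T}+\bar H\Gamma)$. Since $Reg(T)\le T$, we conclude that $Reg(T)=O(\sqrt{\bar H\Gamma T})$. Substituting $H$ from Lemma 1 gives both bounds. With the default arm, no property of the active matrices was used. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 3

Give the states a coordinate $y$ with $y(G_1)=0$. It increases by $\xi/\eta=w^{-4}$ from $F_k$ to $E_k$, and by 1 along every other edge up to $O_1$. It is constant outside. By the table, a passive step never decreases $y$ in expectation.

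Call an arm *parked* if it is at some $G_k$ or at an even outside state. Let $e_0$ count the arms other than $j$ that are in $E$ states. Let $e=0$ if some arm is parked, and $e=e_0$ otherwise. Define
$$Y=\sum_iy(s_i)+\beta e\in[0,3Nw].$$
Primes will denote values after one step. We first show that $\mathbb E[Y'-Y]\ge-\sigma$ for every safe pull.

*The pulled arm is parked.* Then $e=0\le e'$, and the expected coordinate of this arm drops by at most $\sigma$.

*The pulled arm is at $E_k$ or $F_k$.* We use
$$e'-e\ge e_0'-e_0-N\mathbf 1[\text{some arm is parked after the step}].$$
There are $N-2$ passive arms other than $j$, and each leaves an $E$ state with probability at most $\eta+\xi$. Each passive arm is parked after the step with probability at most $\xi$. So the passive arms contribute at least $-(N-2)\beta\eta-O(N^2\beta\xi)$ to $\mathbb E[Y'-Y]$. The pulled arm contributes at least
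$$p-\xi w^{-4}-\beta(p+\xi)-\beta Np\quad\text{at }E_k,$$
$$-q+\beta(1-q-\xi)-\beta Nq\quad\text{at }F_k.$$
Both expressions are $p-O(Nw^{-4})$, because $\beta-q=p$. Hence
$$\mathbb E[Y'-Y]\ge\tfrac12w^{-3}-O(Nw^{-4})\ge0.$$

Next, at least one inside arm is passive. It has two outcomes, each of probability at least $\xi$, whose coordinates differ by 1. Given the moves of the other arms, the two resulting values of $Y'$ differ by at least $1-N\beta\ge1/2$. Thus $\mathbb E(Y'-Y)^2\ge\xi/16$, and
$$\mathbb E[Y'^2-Y^2]\ge\xi/16-6Nw\sigma\ge\xi/32.$$
By optional stopping, the expected number of steps is at most $32(3Nw)^2/\xi\le w^8$. ∎

### C.2 Other Lemmas and Facts

**Fact 1.** *Both ratchet matrices satisfy Assumptions 2–4 with $c_1=\zeta^3$. Moreover, $d_{\min}\ge\zeta^3$, $1-\lambda_{\max}\ge\zeta^6$, and Lemma 1 holds with $H\le\zeta^{-7N}$.*

*Proof.* Assumptions 2 and 3 can be read from the table, and all tridiagonal entries are at least $\zeta^2$. Detailed balance gives the following unnormalized stationary weights, except that the passive weight of $G_1$ is halved.

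| | $G_k$ | $F_k$ | $E_k$ | odd $O_k$ | even $O_k$ |
|---|---|---|---|---|---|
| Passive | $\frac{2\xi}{1-\xi}$ | $1$ | $1$ | $\xi/\zeta$ | $\frac\xi{1-2\zeta}$ |
| Active | $p/\sigma$ | $\frac\xi{1-q-\xi}$ | $1$ | $p/\zeta$ | $\frac{p(1-2\zeta)}{\zeta^2}$ |

All weights lie in $[\xi,\zeta^{-2}]$, so stationary probabilities are at least $\xi\zeta^2/M\ge2\zeta^3$.

A perturbation of size $2c_1/3$ changes each entry by a factor within $1\pm\zeta$. It changes stationary probabilities by a factor of at most $((1+\zeta)/(1-\zeta))^{2M}\le2$. Every edge of a perturbed chain thus carries stationary flow at least $\zeta^5/2$.

Since $\mathrm{Var}(f)\le M\sum_s(f(s+1)-f(s))^2$, the spectral gap is at least $\zeta^5/(2M)\ge\zeta^6$. The holding probabilities keep all eigenvalues at least $-1+\zeta^2$. For reversible chains, the mixing time is at most $\lceil\ln(4/d_{\min})/(1-\lambda_{\max})\rceil$ [12], which here is at most $\zeta^{-7}$. The bound on $H$ follows. ∎

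Lemmas 6 and 7 hold for every policy, even one that sees all states. Put $B=4w^{14}$.

**Lemma 6.** *Fix an arm $j$ and a starting configuration. With probability at least $1/2$, the next $B$ steps contain no slip and contain a pull of $j$ or of an outside arm.*

*Proof.* Consider the noiseless dynamics, and apply Lemma 3 at most $N-1$ times. After at most $Nw^8$ expected steps, either such a pull is about to be made or at most one arm is inside. To avoid such a pull after that, the player must pull the remaining inside arm until it leaves.

A birth-death chain with stationary weights $\pi$ moves from $s$ to $s+1$ in expected time $\sum_{u\le s}\pi(u)/(\pi(s)P(s,s+1))$ [12]. For the inside states of the active chain, the numerator is at most $Nw^5$ and the denominator is at least $\xi q\ge w^{-7}/2$. So the last arm leaves within $6Nw^{13}$ expected steps.

The total expected time is at most $w^{14}$, so the time exceeds $B$ with probability at most $1/4$. A slip occurs within $B$ steps with probability at most $2N\zeta B\le1/4$. ∎

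**Lemma 7.** *Suppose that some arm is outside, and let $T\le(M^9\zeta)^{-(N-1)}$. With probability at least $1/2$, there is an outside arm at each of the next $T$ times.*

*Proof.* Let $Z$ be the sum of the indices $k$ over all arms in states $O_k$. In the noiseless dynamics, $Z$ never decreases.

Suppose that $1\le Z\le N-2$. Then at least two arms are inside and no arm is at the last state. Apply Lemma 3 with $j$ outside. Every unsafe pull selects an odd outside state and so increases $Z$.

Let $\psi$ be the supremum, over policies, of the expected noiseless time until $Z$ increases. Then $\psi\le\psi_0:=w^8+1$. For every action, the noiseless step satisfies
$$\psi\ge1+\mathbb E[\psi'\mathbf 1(Z'=Z)].$$

Set $\psi=0$ in all other configurations, and define
$$K=\frac1{w^9\zeta},\qquad\Phi=K^{-Z}(\psi_0+\psi).$$
For $1\le Z\le N-2$, a noiseless step gives $\mathbb E\Phi'\le\Phi-K^{-Z}$, because $K\ge2$.

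If $m$ arms slip, then $Z'\ge Z-m$. Also,
$$\mathbb E[K^m\mathbf 1(m\ge1)]\le(1+2\zeta K)^N-1\le4Nw^{-9}.$$
Slips therefore add at most $8N\psi_0w^{-9}K^{-Z}\le K^{-Z}$. So $\mathbb E\Phi'\le\Phi$ in the true dynamics when $1\le Z\le N-2$. For $Z\ge N-1$, the same estimate gives $\mathbb E\Phi'\le4\psi_0K^{1-N}$.

Initially $\Phi\le2\psi_0/K$, whereas $\Phi=\psi_0$ when $Z=0$. By optional stopping, $Z$ reaches 0 within $T$ steps with probability at most $2/K+4TK^{1-N}$. This is at most $1/2$, since $M\ge3w$. ∎

**Lemma 8.** *If the arms are pulled in cyclic order, some arm moves outside within $T'$ steps with probability at most $8NT'\zeta^{12N}$.*

*Proof.* Fix an arm, and continue the inside pattern indefinitely to the right. Let $\rho=1+1/(12N)$ and
$$f(F_k)=f(E_k)=\rho^k,\qquad f(G_k)=(\rho^{k-1}+\rho^k)/2.$$
A *period* consists of $N-1$ passive steps followed by one pull. We bound the expected change of $f$ over a period that starts at $s$. Replacing $\xi$ by 0 in the passive matrix alters this expectation by $O(N\xi f(s))$, since $f$ changes by a bounded factor in $N$ steps. We make this replacement.

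From $E_k$ or $F_k$, the arm is pulled at $F_k$ with probability at least
$$\tfrac12\big(1-(1-2\eta)^{N-1}\big)\ge(N-\tfrac54)\eta,$$
and otherwise at $E_k$. The expected change is thus at most
$$\frac{\rho^k}{24N}\Big(p-\frac{(N-\frac54)\eta q}\rho\Big)\le-\frac{\rho^kw^{-3}}{288N}.$$

From $G_k$ with $k\ge2$, the first step preserves the mean of $f$, and the pull takes place at $F_k$ with probability at least $1/4$. The expected change is at most $\rho^k(p-q/(4\rho))/(24N)$, which is smaller still.

Both decreases outweigh the error $O(N\xi f(s))$. A period that starts at $G_1$ ends with $f\le2$. So in the true dynamics, $f$ grows by at most 2 per period in expectation.

After the first pull, $f\le2$. To move outside, the arm must begin a period with $f\ge\rho^{w-N}\ge\zeta^{-12N}/2$. Optional stopping and a union bound over the arms finish the proof. ∎

### C.3 Main Proof of Theorem 3

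Put $\epsilon=1/(256B)$. Both instances use the ratchet dynamics with deterministic rewards, and both satisfy Assumption 1.

- In $\mathcal R_1$, every arm pays 0 outside. Inside, arm 1 pays $1-\epsilon$ and the other arms pay 1.
- $\mathcal R_2$ is the same, except that arm 2 pays 1 everywhere.

*The benchmarks.* In $\mathcal R_2$, always pulling arm 2 gives $\mu^*=1$ and $V_T^*=T$.

In $\mathcal R_1$, Lemma 8 gives $V_{T'}^*\ge(1-3\epsilon/2)T'$ for all $T'\le\lceil\zeta^{-8N}\rceil$. At the largest such $T'$, Fact 1 gives $H/T'\le\zeta^N\le\epsilon/2$. By Lemma 1, both $T\mu^*$ and $V_T^*$ are at least $(1-2\epsilon)T$.

*The two cases.* Let $m=\lfloor T/(2B)\rfloor\ge T/(4B)$. Let $\mathcal A$ be the event that arm 2 is pulled outside during the first $mB$ steps. The instances produce identical observations before such a pull, so $\mathcal A$ has the same probability in both.

Suppose that $\Pr(\mathcal A)\le1/4$. Apply Lemma 6 with $j=1$ to each of the first $m$ blocks of length $B$. With probability at least $1/4$, the event $\mathcal A$ fails and the block contains a pull of arm 1 or of an outside arm. Such a pull loses at least $\epsilon$ in $\mathcal R_2$. The regret in $\mathcal R_2$ is therefore at least
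$$\epsilon m/4\ge T/(4096B^2).$$

Suppose instead that $\Pr(\mathcal A)>1/4$. On $\mathcal A$, consider $m$ consecutive blocks starting at the first outside pull of arm 2. They end by time $T$. By Lemma 7, each block starts with some arm $j$ outside with probability at least $1/2$.

Without slips, this arm stays outside. By Lemma 6, the block then contains an outside pull with probability at least $1/2$. The expected reward in $\mathcal R_1$ is thus at most $T-m/16\le(1-4\epsilon)T$, and the regret is at least $2\epsilon T$.

Since $M\ge3w$, the regret is at least $T/M^{28}$ in both cases. ∎
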